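# Beating exhaustive search for automatic constraints with literals: a dichotomy for regular languages in AC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an automatic constraint satisfaction problem, a fixed finite automaton over a $d$-element domain defines one relation of each arity. We ask when instances with $n$ variables can be solved in time $(d-\varepsilon)^n$, up to a polynomial factor. We allow literals: a constraint may apply a unary map to each occurrence of a variable.

We prove a dichotomy for every finite domain and every automaton whose language lies in $\mathrm{AC}^0$, and hence for all star-free languages. If single constraints express clauses of every width, then no such algorithm exists unless the Strong Exponential Time Hypothesis fails. Otherwise, solutions can be found and counted within this bound, deterministically and in polynomial space. On the Boolean domain this proves, for these languages, a dichotomy proposed by Lagerkvist and Wahlström.

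The main ingredient is a structure theorem for all automata. Unless an automaton expresses arbitrarily wide clauses or modular counting constraints, each of its constraints that can be violated at all is violated by fixing a bounded number of variables. This also gives an unconditional dichotomy, for all automata with literals, on the number of subcubes needed to cover solution sets.

## 1 Introduction

A constraint satisfaction problem (CSP) with $n$ variables over a $d$-element domain can be solved by trying all $d^n$ assignments. Bulatov [4] and Zhuk [19] determined which constraint languages give polynomial-time problems, assuming $\mathrm P\ne\mathrm{NP}$. For the other languages one may still hope for an **improved algorithm**, one that runs in time $(d-\varepsilon)^n$ times a polynomial for some fixed $\varepsilon>0$.

For a finite language such an algorithm always exists. A constraint of arity $k$ that is not yet satisfied excludes one of the $d^k$ assignments to its variables, so one can branch on the others [17]. The question therefore concerns infinite languages, and there the answers differ. The Strong Exponential Time Hypothesis (SETH) [11] rules out an improved algorithm for clauses of unbounded width. Exact Satisfiability has one, although its arities are also unbounded. So do systems of bounded-degree equations over a finite field [14].

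Lagerkvist and Wahlström [13] studied this question for Boolean languages closed under negating arguments. They observed that such a language is SETH-hard if it expresses clauses of every width. They suggested, as a possible dichotomy, that every other such language has an improved algorithm. The difficulty is that the mere absence of wide clauses gives an algorithm nothing obvious to work with.

Gong, Wang, Khoussainov and Bulatov [9] recently introduced a natural class of finitely presented infinite languages. An automaton $\mathcal A$ over $D$ defines the relations $\mathcal L(\mathcal A)\cap D^k$. In the problem $\mathrm{AutCSP}(\mathcal A)$, a constraint is a sequence of variables whose values must spell an accepted word. These constraints are closely related to the *regular* constraint of constraint programming [18]. The paper [9] extends Schaefer's theorem to this setting, and Kalampakas [12] proves tractability under an edge polymorphism. Both papers concern polynomial time, and they do not distinguish among the NP-complete cases.

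We study improved algorithms for automatic constraints. As in [13], we allow literals. For regular languages in $\mathrm{AC}^0$, over any finite domain, we show that wide clauses are the only obstruction. If they are absent, then the branching algorithm for finite languages can be made to work, even though a single constraint may involve all the variables and read each of them many times. We also determine, for every automaton, whether branching of this kind yields an exponential saving.

Section 2 gives the definitions. Section 3 describes the results and their limits in detail.

## 2 Preliminaries

We use the following **conventions**.

**1.** The domain $D$ is fixed and $d=|D|\ge2$. We write $[n]=\{1,\dots,n\}$. All constants may depend on $D$ and on the automaton.

**2.** A **subcube** of $D^V$ is the set of all extensions of a partial assignment. Its **codimension** is the number of variables that the partial assignment fixes. The other variables are **free**. The distance between two assignments is their Hamming distance.

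**3.** Let $y$ be an assignment, and let $\alpha_1,\dots,\alpha_k$ be partial assignments with pairwise disjoint domains. For $I\subseteq[k]$, we obtain $y[\alpha_I]$ from $y$ by overwriting it with every $\alpha_i$, $i\in I$.

### 2.1 Automata and counters

The automaton $\mathcal A$ is not part of the input, so we take it to be the minimal deterministic automaton of its language. Its set of states is $Q$. We write $p\cdot w$ for the state reached from $p$ on the word $w$, and $\mathcal L_p$ for the language accepted from $p$. By minimality, all states are reachable, and $\mathcal L_p\ne\mathcal L_{p'}$ whenever $p\neq p'$. A **component** is a strongly connected component of the transition graph.

**Definition 2.1.** A **counter** in $\mathcal A$ consists of a set $U\subseteq Q$ and two words $u,v$ *of the same length*, such that $v$ fixes every state of $U$ and $u$ induces a non-identity permutation of $U$.

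Automata without counters are exactly those whose language is *quasi-aperiodic*. By Barrington, Compton, Straubing and Thérien [2], these are exactly the regular languages in $\mathrm{AC}^0$. They include all star-free languages. Our proofs use only Definition 2.1, and they use the absence of counters only through the next lemma.

**Lemma 2.2.** *Suppose that $\mathcal A$ has no counter. Let $U,U'\subseteq Q$, and let $w,w',z$ be words such that $|w|=|w'|$, $U\cdot w=U\cdot w'=U'$ and $U'\cdot z=U$. Then $p\cdot w=p\cdot w'$ for all $p\in U$.*

*Proof.* The words $wz$ and $w'z$ permute $U$. Let $m$ be the order of the first permutation. The words $(wz)^m$ and $(wz)^{m-1}w'z$ have the same length, and the first fixes $U$ pointwise. As there is no counter, so does the second. Hence $wz$ and $w'z$ agree on $U$. Since $|U'|=|U|$, the word $z$ is injective on $U'$, and the claim follows. ∎

### 2.2 Programs and $\mathrm{AutCSP}^{\pm}(\mathcal A)$

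A constraint with literals is a program over the automaton in the sense of Barrington [1].

**Definition 2.3.** Let the variables in $V$ range over a finite set $E$. An **instruction** is either a letter of $D$ or a pair $(x,g)$, where $x\in V$ and $g:E\to D$. Under an assignment $y$, the pair produces the letter $g(y(x))$.

A **program** $P$ is a finite sequence of instructions. It produces a word $P(y)$. It **accepts** $y$ if $P(y)\in\mathcal L(\mathcal A)$, and **rejects** $y$ otherwise.

Unless stated otherwise, $E=D$. A program with $E=\{0,1\}$ is called **Boolean**.

**Definition 2.4.** An instance $I$ of $\mathrm{AutCSP}^\pm(\mathcal A)$ consists of $n$ variables and finitely many programs on them, called **constraints**. A **solution** is an assignment accepted by every constraint. The size $|I|$ is $n$ plus the total number of instructions.

When $D=\{0,1\}$, a constraint is a sequence of literals and constants. The problem $\mathrm{AutCSP}(\mathcal A)$ of [9] is the special case in which every instruction applies the identity map to a variable. In both problems a variable may occur in a constraint any number of times.

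We use two simple constructions.

* **Substitution.** Replacing each variable by a constant, or by a function of one new variable, turns a program into a program. In particular, the restriction of a program to a subcube is a program on the free variables. Likewise, in the notation of Convention 3, the map $z\mapsto P(y[\alpha_{\{i\,:\,z_i=1\}}])$ is a Boolean program.
* **Choice.** If $|u|=|v|$, then there is a Boolean program $[z:v,u]$ that produces $v$ when $z=0$ and $u$ when $z=1$. It reads $z$ once for each position.

**Definition 2.5.** The automaton **expresses $\mathrm{OR}_k$** if some Boolean program with $k$ variables rejects $(0,\dots,0)$ and accepts every other assignment. It **expresses all clauses** if it expresses $\mathrm{OR}_k$ for every $k$.

For $D=\{0,1\}$, failing to express $\mathrm{OR}_k$ is what [13] calls preservation by the $k$-universal partial operation.

**Definition 2.6.** A **nogood** of a program is a partial assignment all of whose extensions are rejected. The automaton has **bounded nogoods** if there is a constant $c$ such that every program that rejects some assignment has a nogood on at most $c$ variables.

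### 2.3 Examples

**Example 2.7.** Let $D=\{0,1\}$.

1. The language $0^*1(0+1)^*$ gives CNF-SAT and expresses all clauses.
2. The language $0^*10^*$ gives Exact Satisfiability. Each constraint is a linear equation over $\mathbb Z$, so $\mathrm{OR}_2$ is not expressed.
3. For $R\subseteq D^3$, each constraint of the language $R^*$ is a conjunction of constraints on at most three variables. So $\mathrm{OR}_4$ is not expressed.
4. The words with an odd number of ones give linear equations modulo 2. Again $\mathrm{OR}_2$ is not expressed. However, the automaton has a counter, and its nogoods are not bounded.

The next example shows that repeated variables can produce wide clauses in unexpected ways.

**Example 2.8.** Take states $1,2,3$ and a rejecting sink. State $2$ is initial and is the only accepting state. There are five letters. The letter $e$ acts as the identity, and the others act as follows:
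$$a:\ 1\mapsto2,\ 3\mapsto3;\qquad \bar a:\ 2\mapsto1,\ 3\mapsto3;\qquad b:\ 1\mapsto1,\ 2\mapsto3;\qquad \bar b:\ 1\mapsto1,\ 3\mapsto2.$$
All remaining transitions lead to the sink. Each letter is an order-preserving partial injection of $\{1,2,3\}$, so there is no counter.

No program that reads each variable once expresses $\mathrm{OR}_4$. Indeed, no run could enter the sink before the fourth variable is read. Each of the first three variables would have to choose between two different order-preserving injections of the current set of possible states. This would enlarge that set three times, which is impossible.

Nevertheless, the automaton expresses all clauses. We construct a program $P_k$ that ends in state $1$ on $(0,\dots,0)$ and in state $2$ on every other assignment. Each of its instructions chooses between $e$ and one other letter. Let $P_1=[z_1:\bar a,e]$. To obtain $P_k$, insert into $P_{k-1}$ instructions that produce $e$ when $z_k=0$. When $z_k=1$, they move the state along the path $1,2,3$:

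* to $3$ before each old instruction that uses $a$ or $\bar a$;
* to $1$ before each old instruction that uses $b$ or $\bar b$;
* to $2$ at the end.

When $z_k=1$, the old instructions have no effect, so $P_k$ is as required. The recursion resembles the Towers of Hanoi, and $P_k$ has exponential length.

## 3 Our contributions and discussions

**1.** The central result is Theorem 6.4, which holds for every automaton:

> $\mathcal A$ has bounded nogoods if and only if it has no counter and does not express all clauses.

A counter yields nontrivial congruences of every arity. Thus wide clauses and modular counting are the only two sources of unbounded nogoods.

The finite-state assumption is essential. Linear equations over $\mathbb Z$ in Boolean variables express neither $\mathrm{OR}_2$ nor nontrivial congruences of every arity. Yet $x_1+\dots+x_{2m}=m$ has no nogood on $m$ variables.

**2.** Theorem 7.3 classifies $\mathrm{AutCSP}^\pm(\mathcal A)$ whenever $\mathcal L(\mathcal A)\in\mathrm{AC}^0$. Assuming SETH, an improved algorithm exists if and only if $\mathcal A$ does not express all clauses. The algorithm is unconditional, counts solutions, and applies in particular to the problem $\mathrm{AutCSP}(\mathcal A)$ of [9]. The lower bound uses literals.

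The lower bound is essentially the observation of Lagerkvist and Wahlström [13], whose paper is the closest earlier work. Their algorithms require stronger closure properties, such as a partial 2-edge or a partial near-unanimity polymorphism. Our contribution is that, for regular languages in $\mathrm{AC}^0$, omitting a single clause width is already enough.

**3.** Theorem 7.4 is an unconditional dichotomy for all automata with literals. Either every solution set is a disjoint union of at most $\gamma^n$ subcubes, for some fixed $\gamma<d$, or instances of linear size need $(d-\varepsilon)^n$ subcubes for every $\varepsilon>0$. This extends the contrast between $k$-CNF and general CNF found by Miltersen, Radhakrishnan and Wegener [16].

**4.** The main step of the proof is Theorem 5.4. It concerns an automaton that has no counter and does not express all clauses. If all runs of a program stay in one component, then the final state depends on boundedly many variables, however long the program is. By Example 2.8, this cannot be proved by examining read-once programs.

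The proof follows sets of states along the program, an idea borrowed from the holonomy decomposition [6]. Connections between programs over special aperiodic monoids and decision trees appear in the work of Gavaldà and Thérien [8]. The idea of counting irreversible steps, which we use in Section 6, is familiar from read-once branching programs; see, for instance, [15].

**5.** We do not settle the time complexity for automata that have a counter but do not express all clauses. We also do not know whether expressing all clauses is a decidable property. Section 8 discusses both points.

## 4 Confined programs cannot isolate an assignment

Throughout Sections 4 and 5, fix a number $k$ such that **$\mathcal A$ does not express $\mathrm{OR}_k$**.

Consider a program with $T$ instructions together with a start state $p_0\in Q$. For $0\le t\le T$, let $q_t(y)$ be the state reached from $p_0$ on the first $t$ letters produced under $y$. We write $q=q_T$.

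**Definition 4.1.** A program with start state $p_0$ is **confined** if $q_t(y)$ lies in the component of $p_0$ for all $t$ and $y$.

Prefixes of confined programs are confined, and so are programs obtained from them by substitution.

We need the finite unions theorem of Folkman, Rado and Sanders [10].

> For all $k$ and $s$ there is an $m$ with the following property. In every $s$-colouring of the nonempty subsets of $[m]$, there are $k$ pairwise disjoint nonempty sets all of whose nonempty unions have the same colour.

**Lemma 4.2.** *There is a constant $\kappa$ such that the following holds. For every confined program, every assignment $y$, and all partial assignments $\alpha_1,\dots,\alpha_\kappa$ with pairwise disjoint domains, there is a nonempty $I\subseteq[\kappa]$ with $q(y[\alpha_I])=q(y)$.*

*Proof.* Take $m$ from the finite unions theorem for $k$ sets and $|Q|$ colours, and put $\kappa=m+|Q|^2$. Suppose that the conclusion fails. Substitution gives a confined Boolean program in $z_1,\dots,z_\kappa$ such that $q(z)\ne q(0)$ for all $z\ne0$. We show that $\mathcal A$ expresses $\mathrm{OR}_k$.

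Every variable occurs in this program. Number the variables in increasing order of their last occurrences, and let $t_0$ be the position of the last occurrence of $z_m$. At least $|Q|^2$ instructions follow this position. Set $z_{m+1},\dots,z_\kappa$ to $0$, so that all these instructions become constant.

Colour each nonempty subset of $[m]$ by the value of $q_{t_0}$ on its characteristic vector. Choose $k$ disjoint sets as in the finite unions theorem. Identify the variables within each set, and set all remaining variables to $0$.

The result is a confined Boolean program with $k$ variables. At each time $t\ge t_0$, it is in one state on the zero assignment and in one common state on all nonzero assignments. These two states are distinct, because they read the same remaining letters and are distinct at the end.

There are more than $|Q|^2$ such times, so some pair of states occurs twice. We therefore obtain states $p\ne p'$, a prefix $P'$ of the program, and a nonempty word $\ell$ such that:

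* from $p_0$, the program $P'$ reaches $p$ on the zero assignment and $p'$ on all others;
* $p\cdot\ell=p$ and $p'\cdot\ell=p'$.

*Case 1: there is a word $v\in\mathcal L_{p'}\setminus\mathcal L_p$.* Precede $P'$ by a word leading from the initial state to $p_0$, and follow it by $v$. This program expresses $\mathrm{OR}_k$.

*Case 2: $\mathcal L_{p'}\subseteq\mathcal L_p$.* By minimality there is a word $v\in\mathcal L_p\setminus\mathcal L_{p'}$. The program $P'$ supplies words $w,w'$ of equal length with $p_0\cdot w=p$ and $p_0\cdot w'=p'$. By confinement, some word $s$ satisfies $p'\cdot s=p_0$. Put
$$u=(sw')^{|\ell|-1}sw,\qquad \ell'=\ell^{|sw|}.$$
Then $|u|=|\ell'|$ and $p'\cdot u=p$. Let $w_0$ lead from the initial state to $p'$, and consider the program
$$w_0\,[z_1:\ell',u]\cdots[z_k:\ell',u]\,v .$$

On the zero assignment, the state after each block is $p'$, so the program rejects.

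On any other assignment, the first block with $z_i=1$ leads to $p$. If a state $p''$ satisfies $\mathcal L_{p''}\supseteq\mathcal L_p$, and hence also $\mathcal L_{p''}\supseteq\mathcal L_{p'}$, then
$$\mathcal L_{p''\cdot\ell'}\supseteq\mathcal L_{p\cdot\ell'}=\mathcal L_p,\qquad \mathcal L_{p''\cdot u}\supseteq\mathcal L_{p'\cdot u}=\mathcal L_p .$$
So the language of the state after the last block contains $v$, and the program accepts.

In both cases $\mathcal A$ expresses $\mathrm{OR}_k$, a contradiction. ∎

## 5 Confined programs depend on few variables

In this section we also assume that **$\mathcal A$ has no counter**.

Let $r\ge1$ be the least integer for which there is a constant $K$ with the following property.

> $(\ast)$ For every confined program and every assignment $y$, some subcube $C\ni y$ of codimension at most $K$ satisfies $|q(C)|\le r$.

Such an $r$ exists, since $(\ast)$ holds with $r=|Q|$ and $K=0$. Fix $r$ and $K$. We will prove that $r=1$.

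**Definition 5.1.** A confined program is **$N$-stable with image $U$** if $q(C)=U$ for every subcube $C$ of codimension at most $N$.

Suppose that $r\ge2$. We first use Lemma 4.2 to find arbitrarily stable programs with an $r$-element image. We then use the absence of counters to show that such programs cannot exist.

### 5.1 Finding stable programs

**Lemma 5.2.** *If $r\ge2$, then for every $N$ some confined program is $N$-stable with an image of size $r$.*

*Proof.* Put $K'=K+r\kappa N$. By the minimality of $r$, there are a confined program and an assignment $y$ such that $|q(C)|\ge r$ for every subcube $C\ni y$ of codimension at most $K'$. Choose $C_0\ni y$ by $(\ast)$, and let $U=q(C_0)$. Then $|U|=r$, and
$$q(C)=U\quad\text{whenever } y\in C\subseteq C_0\text{ and }\operatorname{codim}C\le K'.\tag{1}$$

Suppose that no restriction of the program is $N$-stable with image $U$. We construct subcubes $C_0\supseteq C_1\supseteq\dots\supseteq C_{r\kappa}$, all containing $y$.

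Given $C_{i-1}$, our supposition provides a partial assignment $\alpha_i$ on at most $N$ of its free variables, and a state $p_i\in U$, such that
$$q(x)\ne p_i\quad\text{for every }x\in C_{i-1}\text{ that extends }\alpha_i.\tag{2}$$
Obtain $C_i$ from $C_{i-1}$ by fixing the variables in the domain of $\alpha_i$ to their values *in $y$*. The domains of the $\alpha_i$ are pairwise disjoint.

Some state $p$ equals $p_i$ for all $i$ in a set $J$ of $\kappa$ indices. The subcube $C_{r\kappa}$ has codimension at most $K'$, so by (1) it contains an assignment $x$ with $q(x)=p$.

Let $I\subseteq J$ be nonempty, and let $i$ be its least element. Every $\alpha_j$ with $j\in I$ is defined only on variables that are free in $C_{i-1}$. Hence $x[\alpha_I]$ lies in $C_{i-1}$ and extends $\alpha_i$. By (2), $q(x[\alpha_I])\ne p=q(x)$. This contradicts Lemma 4.2. ∎

### 5.2 Tracing a stable program backwards

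**Lemma 5.3.** *If $r\ge2$, then for some $N$ no confined program is $N$-stable with an image of size $r$.*

*Proof.* For $r$-element sets $U',U\subseteq Q$, say that $U'$ *reaches* $U$ if $U'\cdot w=U$ for some word $w$. The *height* of $U$ is the number of $r$-element sets that reach it, including $U$ itself. Heights lie between $1$ and $2^{|Q|}$. It therefore suffices to prove the following by induction on $h$.

> There is an $N_h$ such that no confined program is $N_h$-stable with an $r$-element image of height at most $h$.

For $h=0$, take $N_0=0$. For $h\ge1$, put
$$M=\max(2K+1,\ K+N_{h-1}),\qquad N_h=M+K+1 .$$
Suppose that a confined program with $T$ instructions is $N_h$-stable with an $r$-element image $U$ of height at most $h$.

Call a time $t$ **rich** if $|q_t(C)|\ge r$ for every subcube $C$ of codimension at most $M$. Time $T$ is rich. Time $0$ is not, because $q_0$ is constant and $r\ge2$. We obtain a contradiction by showing that if $s\geq 1$ and the times $s,\dots,T$ are rich, then $s-1$ is rich.

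*Step 1: local images.* Let $t$ be rich and let $y$ be an assignment. Apply $(\ast)$ to the prefix of length $t$. This gives a subcube $C_t(y)\ni y$ of codimension at most $K$ on which $q_t$ takes at most $r$ values. Put $U_t(y)=q_t(C_t(y))$. Richness implies that $|U_t(y)|=r$ and that
$$q_t(C)=U_t(y)\quad\text{for all subcubes }C\subseteq C_t(y)\text{ with }\operatorname{codim}C\le M.\tag{3}$$
This has two consequences.

(a) If $y'\in C_t(y)$, then $U_t(y')=U_t(y)$. To see this, apply (3), for both $y$ and $y'$, to the subcube $C_t(y)\cap C_t(y')$. It contains $y'$ and has codimension at most $2K$.

(b) The set $U_t(y)$ has height at least $h$. Indeed, by (3), the prefix of length $t$ restricted to $C_t(y)$ is $N_{h-1}$-stable with image $U_t(y)$. So the induction hypothesis applies.

*Step 2: the letters carry the local images.* Assume that the times $s,\dots,T$ are rich. Let $s\le t<T$, and let $a$ be the letter produced by instruction $t+1$ under $y$. In $C_t(y)\cap C_{t+1}(y)$, fix the variable of this instruction, if it has one, to its value in $y$. The resulting subcube has codimension at most $2K+1$, and on it $q_{t+1}=q_t\cdot a$. By (3),
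$$U_{t+1}(y)=U_t(y)\cdot a .$$

Let $w(y)$ be the word produced under $y$ by instructions $s+1,\dots,T$. Since $U_T(y)=U$, we get
$$U_s(y)\cdot w(y)=U.\tag{4}$$
Thus every set that reaches $U_s(y)$ also reaches $U$. By (b), at least $h$ sets reach $U_s(y)$, while at most $h$ sets reach $U$. So the two families of sets coincide. In particular, $U$ reaches $U_s(y)$.

*Step 3: one step back.* Let $y'\in C_s(y)$. By (a) and (4), both $w(y)$ and $w(y')$ map $U_s(y)$ onto $U$. These words have the same length, and $U$ reaches $U_s(y)$. By Lemma 2.2, they agree on $U_s(y)$. Hence
$$q_T(y')=q_s(y')\cdot w(y)\quad\text{for all }y'\in C_s(y).\tag{5}$$

Now let $C$ be any subcube of codimension at most $M$, and choose $y\in C$. Obtain $C'$ from $C\cap C_s(y)$ by fixing the variable of instruction $s$, if it has one, to its value in $y$. The codimension of $C'$ is at most $M+K+1=N_h$, so $q_T(C')=U$.

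On $C'$, instruction $s$ produces a constant letter. By (5), $q_T$ is therefore a function of $q_{s-1}$ on $C'$. It follows that
$$|q_{s-1}(C)|\ \ge\ |q_{s-1}(C')|\ \ge\ |U|=r.$$
So $s-1$ is rich, as required. ∎

A **decision tree** queries variables one at a time and has a branch for each of the $d$ answers. We assume that no variable is queried twice on a path.

**Theorem 5.4.** *Suppose that $\mathcal A$ has no counter and does not express all clauses. Then there is a constant $b$ such that the final state of every confined program is computed by a decision tree of depth less than $b$. In particular, it depends on at most $d^b$ variables.*

*Proof.* Lemmas 5.2 and 5.3 give $r=1$. By $(\ast)$, every assignment extends a partial assignment on at most $K$ variables that determines $q$. Call this partial assignment a *$p$-certificate* if the value it determines is $p$.

We now use the standard argument relating certificates to decision trees [3]. To test whether $q(y)=p$, repeat the following $K$ times, or until it is no longer possible: choose a $p$-certificate consistent with the answers so far, and query its variables.

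If $q(y)=p$, then a consistent $p$-certificate always remains. If $q(y)\ne p$, fix a certificate $\beta$ that $y$ extends. Every $p$-certificate conflicts with $\beta$, so every repetition queries a new variable of $\beta$. After $K$ repetitions, no consistent $p$-certificate remains.

The test thus takes at most $K^2$ queries. Running it for all states shows that $b=|Q|K^2+1$ suffices. ∎

## 6 Bounded nogoods

Knowing that a short nogood exists is not enough for an algorithm. Satisfying a single automatic constraint with repeated variables can be NP-complete [9, Theorem 2.11], so nogoods can be hard to recognize. We therefore find nogoods of a special kind.

**Definition 6.1.** A nogood $\alpha$ of a program is **$c$-visible** if it fixes at most $c$ variables and, in the program restricted by $\alpha$ and run from the initial state, each function $q_t$ depends on at most $c$ variables.

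For fixed $c$, we can test in polynomial time whether a partial assignment is a $c$-visible nogood. Process the restricted program from left to right, maintaining the table of $q_t$ on the variables on which it actually depends. Each instruction adds at most one variable. Stop if more than $c$ variables remain after a step. At the end, check that all entries of the table are rejecting states.

**Lemma 6.2.** *Suppose that $\mathcal A$ has no counter and does not express all clauses, and let $b$ be as in Theorem 5.4. Then the final state of every program, run from the initial state, is computed by a decision tree with the following properties.*

1. *For each $j\ge1$, the fraction of assignments on which more than $bj|Q|$ queries are made is at most $|Q|(1-d^{-b})^j$.*
2. *On the subcube of each leaf, every function $q_t$ depends on at most $d^b$ variables.*

*Proof.* The tree works in rounds. A round starts with the subcube $C$ defined by the answers so far, and a time $t<T$ such that $q_t$ has a constant value $p$ on $C$. Initially $C=D^V$ and $t=0$.

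Let $t'>t$ be the first time at which the run of some assignment in $C$ is outside the component of $p$. If there is no such time, let $t'=T$. Restricted to $C$, instructions $t+1,\dots,t'-1$ form a confined program with start state $p$. Determine its final state by Theorem 5.4, and then query the variable of instruction $t'$ if necessary. After at most $b$ queries, $q_{t'}$ is known. If $t'=T$, stop. Otherwise start a new round at time $t'$.

Call a round *successful* if it reaches time $T$ or ends outside the component of $p$. By the choice of $t'$, at least one outcome of each round is successful. So, for a uniformly random assignment, each round succeeds with probability at least $d^{-b}$, conditionally on all earlier answers.

A run changes component at most $|Q|-1$ times. Suppose that more than $j|Q|$ rounds are played, and divide the first $j|Q|$ of them into $|Q|$ consecutive groups of $j$. One of these groups then contains no success. The union bound gives (1).

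For (2), note that on a leaf the state at the end of each round is constant. At any other time, $q_t$ is a restriction of the final-state function of a confined program, so Theorem 5.4 applies. ∎

Lemma 6.2 shows that most leaves, by measure, are shallow. It remains to find a shallow *rejecting* leaf.

**Theorem 6.3.** *Suppose that $\mathcal A$ has no counter and does not express all clauses. Then there is a constant $c$ such that every program that rejects some assignment has a $c$-visible nogood.*

*Proof.* Fix $k$ such that $\mathrm{OR}_k$ is not expressed. Choose $j$ so large that, with $N=bj|Q|$,
$$(1+Nd)^k\,|Q|\,(1-d^{-b})^j<1.\tag{6}$$
This is possible because the first factor grows only polynomially in $j$. Put $c=\max(N,d^b)$.

Consider a program that rejects some assignment, and its tree from Lemma 6.2. Call an assignment *deep* if the tree makes more than $N$ queries on it. The deep assignments form a disjoint union of subcubes of codimension $N$, one for each internal node at depth $N$.

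For each such subcube $C$, at most $(1+Nd)^k|C|$ assignments lie at distance less than $k$ from $C$. By Lemma 6.2(1) and (6), there is an assignment $y$ at distance at least $k$ from every deep assignment.

Let $x$ be a rejected assignment nearest to $y$. Suppose that $x$ and $y$ differ in at least $k$ variables. Choose $k$ of these variables, and let $\alpha_i$ give the $i$th one its value in $y$. For nonempty $I\subseteq[k]$, the assignment $x[\alpha_I]$ is nearer to $y$ than $x$ is, so it is accepted. Substitution then expresses $\mathrm{OR}_k$, a contradiction.

So $x$ is at distance less than $k$ from $y$, and it is not deep. The answers on the path to its leaf form a nogood on at most $N$ variables. By Lemma 6.2(2), this nogood is $c$-visible. ∎

**Theorem 6.4 (Structure theorem).** *For every automaton $\mathcal A$ over a finite domain, at least one of the following holds.*

1. *$\mathcal A$ expresses all clauses.*
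2. *There are $m\ge2$ and $\emptyset\ne W\subsetneq\mathbb Z_m$ such that, for every $n$, some Boolean program of length $O(n)$ accepts exactly the $z\in\{0,1\}^n$ with $(z_1+\dots+z_n)\bmod m\in W$.*
3. *$\mathcal A$ has bounded nogoods.*

*Condition (3) is incompatible with each of (1) and (2), and every automaton with a counter satisfies (2). In particular, (3) holds if and only if $\mathcal A$ has no counter and does not express all clauses.*

*Proof.* Suppose that $U,u,v$ form a counter. Choose $p\in U$ on a cycle of $u$ of length $m\ge2$. By minimality, some word $s$ is accepted from exactly one of $p$ and $p\cdot u$. Let $w$ lead from the initial state to $p$. The programs
$$w\,[z_1:v,u]\cdots[z_n:v,u]\,s$$
witness (2), with $W=\{i\in\mathbb Z_m: s\in\mathcal L_{p\cdot u^i}\}$.

If there is no counter and (1) fails, then Theorem 6.3 gives (3).

For the incompatibility, fix $a\in D$, and substitute for $z_i$ the truth value of $x_i\ne a$. A nogood of the resulting clause of width $n$ must fix all $n$ variables. For the congruence in (2), any $m-1$ free variables can produce every residue. So a nogood must fix more than $n-m+1$ variables. ∎

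## 7 Dichotomies for automatic CSPs with literals

**Theorem 7.1.** *Suppose that $\mathcal A$ has no counter and does not express all clauses. Then there are a constant $\gamma<d$ and a deterministic algorithm with the following property. Given an instance $I$ of $\mathrm{AutCSP}^\pm(\mathcal A)$ with $n$ variables, it lists at most $\gamma^n$ disjoint subcubes whose union is the set of solutions. It uses time $\gamma^n|I|^{O(1)}$ and polynomial working space.*

*Proof.* Take $c$ from Theorem 6.3 and put $\gamma=(d^c-1)^{1/c}$. The algorithm is recursive and starts with $C=D^V$. On a subcube $C$, it proceeds as follows.

1. Restrict every constraint to $C$. Search for a $c$-visible nogood of one of them, by trying all partial assignments on at most $c$ free variables.
2. If there is none, output $C$.
3. Otherwise, let $\alpha$ be the nogood found, and let $j$ be the number of its variables. Recurse on the $d^j-1$ subcubes of $C$ given by the assignments to these variables other than $\alpha$. If $j=0$, there are no recursive calls.

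The restricted constraints are again programs, so Theorem 6.3 applies with the same constant $c$ in every call. In Step 2, therefore, no constraint rejects any assignment in $C$. Step 3 discards only non-solutions, and it partitions the rest of $C$. This proves correctness.

For $1\le j\le c$ we have $d^j-1\le\gamma^j$, because $(1-d^{-j})^{1/j}$ increases with $j$. By induction, a call with $n'$ free variables has at most $\gamma^{n'}$ leaves in its recursion tree. The recursion has depth at most $n$, and each call takes polynomial time. ∎

The proof treats each constraint separately. It therefore also applies to instances that mix constraints from finitely many such automata.

SETH states that for every $\beta<1$ there is a $w$ such that $w$-SAT with $N$ variables cannot be solved in time $2^{\beta N}$ times a polynomial.

**Proposition 7.2.** *If $\mathcal A$ expresses all clauses and SETH holds, then $\mathrm{AutCSP}^\pm(\mathcal A)$ has no improved algorithm.*

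*Proof.* By substitution, each clause $x_1\ne a_1\vee\dots\vee x_k\ne a_k$ is a program. So, for fixed $k$, every $k$-ary relation on $D$ is a conjunction of programs of bounded total length.

Suppose that the problem can be solved in time $\gamma^n|I|^{O(1)}$, where $1<\gamma<d$. Choose $s$ so large that $t=\lfloor s\log_2d\rfloor$ exceeds $s\log_2\gamma$, and fix a surjection $D^s\to\{0,1\}^t$.

Given a $w$-CNF formula with $N$ variables, divide its variables into groups of at most $t$. Represent each group, through the surjection, by $s$ variables over $D$. Each clause becomes a relation of arity at most $ws$. We obtain an equisatisfiable instance of polynomial size with $s\lceil N/t\rceil$ variables.

Thus $w$-SAT can be solved in time $2^{\beta N}$ times a polynomial, where $\beta=(s\log_2\gamma)/t<1$ does not depend on $w$. This contradicts SETH. ∎

Since the minimal automaton of a regular language in $\mathrm{AC}^0$ has no counter, Theorem 7.1 and Proposition 7.2 give the first dichotomy.

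**Theorem 7.3 (Dichotomy for regular languages in $\mathrm{AC}^0$).** *Let $\mathcal A$ be an automaton over a $d$-element domain, with $\mathcal L(\mathcal A)\in\mathrm{AC}^0$.*

1. *If $\mathcal A$ does not express all clauses, then for some $\gamma<d$ the solutions of instances of $\mathrm{AutCSP}^\pm(\mathcal A)$ can be found and counted deterministically, in time $\gamma^n|I|^{O(1)}$ and polynomial space.*
2. *Otherwise, unless SETH fails, there is no $\gamma<d$ for which satisfiability can be decided in time $\gamma^n|I|^{O(1)}$.* ∎

The second dichotomy needs neither a restriction on the automaton nor a complexity assumption. Let $\operatorname{cov}(I)$ be the least number of subcubes whose union is the solution set of $I$. On the Boolean domain, this is the least number of terms in a DNF equivalent to $I$.

**Theorem 7.4 (Dichotomy for subcube covers).** *Let $\mathcal A$ be any automaton over a $d$-element domain.*

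1. *If $\mathcal A$ has no counter and does not express all clauses, then there is a $\gamma<d$ such that $\operatorname{cov}(I)\le\gamma^n$ for every instance $I$ of $\mathrm{AutCSP}^\pm(\mathcal A)$ with $n$ variables.*
2. *Otherwise, for every $\gamma\in[1,d)$ there are instances $I$ with arbitrarily many variables $n$, of size $O(n)$, such that $\operatorname{cov}(I)>\gamma^n$.*

*Proof.* Part (1) follows from Theorem 7.1.

Suppose that $\mathcal A$ has a counter. Take the single congruence of Theorem 6.4(2), with $z_i$ the truth value of $x_i\ne a$. Every subcube with $m-1$ free variables contains both a solution and a non-solution. So there are at least $d^{n-m+1}$ solutions, and a subcube of solutions has at most $d^{m-2}$ elements. Hence $\operatorname{cov}(I)\ge d^{n-2m+3}$.

Suppose that $\mathcal A$ expresses all clauses. Choose $k$ with $d^{1-1/k}>\gamma$, let $k$ divide $n$, and identify $D$ with $\mathbb Z_d$. Divide the variables into groups of $k$, and require each group to sum to $0$. As in Proposition 7.2, this is an instance of size $O(n)$. It has $d^{n-n/k}$ solutions, and no two of them differ in exactly one variable. So every subcube of solutions is a single point, and $\operatorname{cov}(I)=d^{n-n/k}>\gamma^n$. ∎

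Theorem 7.4 has an algorithmic reading. Suppose that an instance comes with one more constraint $G\subseteq D^V$, accessible only through an oracle that tells whether a given subcube meets $G$. This models a global constraint with a complete propagator.

**Corollary 7.5.** *Let $\mathcal A$ be any automaton. The problem $\mathrm{AutCSP}^\pm(\mathcal A)$ with one additional oracle constraint has a deterministic improved algorithm if and only if $\mathcal A$ has no counter and does not express all clauses.*

*Proof.* If the condition holds, query each subcube listed by Theorem 7.1.

Conversely, run any correct algorithm on an instance $I$, with $G$ equal to the set of non-solutions of $I$. The queries answered negatively are subcubes consisting of solutions of $I$. They must cover all solutions. Otherwise, adding an uncovered solution to $G$ would change the correct output without changing any answer. So at least $\operatorname{cov}(I)$ queries are made, and Theorem 7.4(2) applies. ∎

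## 8 Conclusion

We leave three questions open.

First, does Theorem 7.3 hold for all automata? In the remaining case there is a counter, but some clause is not expressed. By Theorem 7.4, an improved algorithm for this case cannot work by listing subcubes of solutions. The case includes systems of bounded-degree equations over a finite field, for which the polynomial method is available [14]. It also includes systems in Boolean variables that mix cubic equations modulo 2 and modulo 3. We know of no improved algorithm for these.

Second, is it decidable whether an automaton expresses all clauses? For each fixed $k$, expressing $\mathrm{OR}_k$ is a reachability question in $Q^{\{0,1\}^k}$. We have no bound on the least $k$ that is not expressed, when there is one.

Third, where is the boundary when literals are not allowed? Our algorithm still applies, but wide clauses no longer force hardness. For example, an instance consisting of positive clauses is satisfied by the all-ones assignment, whereas positive and negative clauses together are SETH-hard [5]. A classification without literals would be a fine-grained counterpart, for automatic languages, of the question of Feder and Vardi [7].
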